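# A short convergence analysis of parallel block coordinate descent with identification strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the linear convergence theorem of Lopes, Santos and Silva [*Parallel block coordinate descent methods with identification strategies*, arXiv:2507.22277, 2025]. As printed, the theorem is false: on a Lasso instance satisfying all its hypotheses, the expected optimality gap decays no faster than a power of the iteration count. We give a short proof of a corrected theorem under fewer hypotheses. The linear estimate holds along almost every run, and in expectation on events whose probabilities tend to one. It also holds in plain expectation under either of two conditions that the original proof takes for granted. The argument consists of two elementary lemmas and a supermartingale.

## 1 Introduction

Parallel coordinate descent methods take long steps because they only require the objective to decrease on average. Richtárik and Takáč [3] developed this approach for uniform samplings. Lopes, Santos and Silva [1] combined it with the nonuniform, adaptive sampling of [2] to obtain the Parallel Active BCDM (block coordinate descent method). Their main result [1, Theorem 2] asserts that, under a local error bound, there is $k_1\in\mathbb N$ such that

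$$
\mathbb E[F(x^k)]-F^*\le\left(1-\frac1{m\delta_{DP}(1+c\,\epsilon_2^2)}\right)^{k-k_1}\big(F(x^0)-F^*\big),\tag{1}
$$

where $c=\overline\beta+L_f$. The notation is recalled below.

**This statement cannot be proved as printed.** Section 4.2 shows that it fails for every choice of $c$, $\epsilon_2$ and $k_1$. The proof in [1] presumes that the iterates remain in a fixed level set, and that the error bound applies from a nonrandom index onward. Neither follows from descent in expectation.

Our Theorem 2 proves (1) under either presumption. Without them, it proves the same estimate along almost every run, with $k_1$ depending on the run. Two smaller corrections are also needed. A block drawn several times must be updated only once (Section 4.1), and the printed value of $c$ requires a normalization (end of Section 3.2).

Several earlier analyses are close to ours. Convergence in mean without monotonicity was proved in [4] for uniform samplings. Linear rates in expectation were obtained by Necoara and Clipici [5] under a global generalized error bound, and by Salzo and Villa [6, Theorem 4.16] under an error bound valid at all iterates. These works keep the sampling distribution fixed. Yang, Jiang, Liu and Yue [7] obtain almost sure rates from local error bounds, for methods that descend at every step. The present setting combines a changing distribution, a local error bound and steps that may increase the objective.

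The proof is shortened in two places.

- **The expected overapproximation.** As in [3], we apply Jensen's inequality to each summand of $f$, and as in [3, 6] we condition on a selected block. We then dominate all the resulting counts by one binomial variable. This removes the conditional probability formulas and the enlargement of the separability sets in [1, Proposition 1 and Lemma 1].
- **The rate.** We evaluate the subproblems at one rescaled trial direction, and two choices of that direction give the contraction. No auxiliary Euclidean model, comparison lemma for proximal steps or global Lipschitz constant is needed. The ingredients are familiar: trial steps toward a minimizer [9], comparison of the gap with the model decrease [8], and rescaling by inverse probabilities [10].

Apart from elementary convexity and probability, we use only Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit.

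Section 2 fixes the notation. Section 3 describes the method and contains the whole convergence proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Background

The problem is to minimize

$$
F(x)=f(x)+\sum_{i=1}^m\psi_i(x_{(i)})\quad\text{over}\quad \mathcal X=\{x\in\mathbb R^n: l\le x\le u\}.
$$

Here $x=\sum_iU_ix_{(i)}$ is a splitting into $m$ blocks of coordinates, the $\psi_i$ are finite convex functions, and the bounds may be infinite. The function $f$ is *partially separable of degree* $\omega$. That is, it is a finite sum $\sum_{S\in\mathcal S}f_S$ of differentiable convex functions, where $f_S$ depends only on the blocks in $S\subset[m]=\{1,\dots,m\}$ and $|S|\le\omega$.

Block $i$ carries a norm $\|d_i\|_{(i)}^2=d_i^TB_id_i$ with $B_i$ positive definite. We use the block Lipschitz hypothesis of [1] only through its standard consequence

$$
f(x+U_id_i)\le f(x)+\nabla_if(x)^Td_i+\frac{L_i}2\|d_i\|_{(i)}^2\qquad\text{for all }x\in\mathcal X\text{ and all }d_i,\tag{2}
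$$

where $L_i>0$. Let $B=\operatorname{diag}(L_1B_1,\dots,L_mB_m)$ and $\|d\|_B^2=d^TBd$. The extreme eigenvalues of $B$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean.

For a fixed $x\in\mathcal X$, put

$$
\ell_i(d_i)=\nabla_if(x)^Td_i+\psi_i(x_{(i)}+d_i)-\psi_i(x_{(i)}),\qquad \ell(d)=\sum_i\ell_i(d_i).
$$

Each $\ell_i$ is convex and vanishes at $0$. For $\gamma>0$, let $h^\gamma(x)$ minimize $\ell(d)+\frac\gamma2\|d\|_B^2$ subject to $x+d\in\mathcal X$, and write $h(x)=h^1(x)$. This problem splits into strongly convex block problems. Comparing each minimizer with the feasible point $0$ gives, by strong convexity,

$$
\ell_i(h_i^\gamma)\le-\gamma L_i\|h_i^\gamma\|_{(i)}^2.\tag{3}
$$

**Assumption 1.** The problem has a nonempty solution set $\mathcal X^*$, with optimal value $F^*$.

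**Assumption 2.** There are $\varrho>F^*$ and $\epsilon_1,\epsilon_2>0$ such that

$$
\operatorname{dist}(x,\mathcal X^*)\le\epsilon_2\|h(x)\|\tag{4}
$$

for all $x\in\mathcal X$ with $F(x)\le\varrho$ and $\|h(x)\|\le\epsilon_1$.

In [1], Assumption 2 is used with $\varrho=F(x^0)$. It is further assumed there that $\nabla f$ is globally $L_f$-Lipschitz, which we do not need.

## 3 Parallel Active BCDM

Fix the number of threads $\tau\ge1$ and the weight $\delta=\delta_{DP}\ge1$. An iteration starts from $x\in\mathcal X$ and a partition $[m]=\mathcal I\cup\mathcal J$, and computes

$$
q=\delta|\mathcal I|+|\mathcal J|,\qquad 
\theta=\frac{\delta\min\{|\mathcal I|,\omega\}+\min\{|\mathcal J|,\omega\}}q,\qquad 
\beta=1+(\tau-1)\theta .
$$

It makes $\tau$ independent draws from the distribution $P(i)=\delta/q$ on $\mathcal I$ and $P(i)=1/q$ on $\mathcal J$. With $\mathcal B$ denoting the *set* of blocks drawn, the next point is

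$$
x^+=x+\sum_{i\in\mathcal B}U_ih_i^\beta(x)\in\mathcal X .
$$

In [1] the partition comes from an identification function. We allow any rule that depends on the past, and we disregard the stopping test.

Note that $P(S)\le\theta\le1$ for all $S\in\mathcal S$. Let $b$ be the largest value of $\beta$ over all partitions, so that $1\le b\le\tau$, and set

$$
N=m\delta,\qquad K=N+b-1 .
$$

### 3.1 Descent in expectation

In this subsection, $x$ and the partition are fixed. Let $\pi_i=\mathbb P(i\in\mathcal B)$. Since $P(i)\ge1/N$, Bernoulli's inequality gives $\pi_i\ge1-(1-1/N)^\tau\ge\tau/(\tau+N-1)$. Therefore

$$
\pi_i\ge\frac1N\qquad\text{and}\qquad\frac\beta{\pi_i}\le\beta+(N-1)\frac\beta\tau\le K.\tag{5}
$$

**Lemma 1.** *For every $d\in\mathbb R^n$,*

$$
\mathbb E\Big[f\Big(x+\sum_{i\in\mathcal B}U_id_i\Big)\Big]\le f(x)+\sum_{i=1}^m\pi_i\Big(\nabla_if(x)^Td_i+\frac{\beta L_i}2\|d_i\|_{(i)}^2\Big).
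$$

*Proof.* The function $\phi_S(v)=f_S(x+v)-f_S(x)-\nabla f_S(x)^Tv$ is convex and vanishes at $0$. Hence $r_{S,i}(t)=\phi_S(tU_id_i)/t$ is nondecreasing for $t>0$. Put $H=\sum_{i\in\mathcal B}U_id_i$ and $n_S=|\mathcal B\cap S|$. Since $\phi_S$ depends only on the blocks in $S$, Jensen's inequality gives

$$
\phi_S(H)\le\sum_{i\in\mathcal B\cap S}r_{S,i}(n_S).\tag{6}
$$

Fix $i\in S$, and condition on $i$ being drawn for the first time at a given position. The other $\tau-1$ draws remain independent. Each falls in $S\setminus\{i\}$ with probability $\frac{P(S)-P(i)}{1-P(i)}$ if it is earlier, and $P(S)-P(i)$ if it is later. Both numbers are at most $\theta$. Thus, given $i\in\mathcal B$, the count $n_S$ is stochastically dominated by

$$
M=1+\operatorname{Binomial}(\tau-1,\theta),
$$

whose law depends on neither $S$ nor $i$. Using (6), the monotonicity of $r_{S,i}$ and then (2), we obtain

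$$
\mathbb E\Big[\sum_S\phi_S(H)\Big]\le\sum_i\pi_i\,\mathbb E\Big[\sum_{S\ni i}r_{S,i}(M)\Big]\le\sum_i\pi_i\,\mathbb E[M]\,\frac{L_i}2\|d_i\|_{(i)}^2 .
$$

Finally, $\mathbb E[M]=\beta$ and $\mathbb E[\nabla f(x)^TH]=\sum_i\pi_i\nabla_if(x)^Td_i$. ∎

The next lemma bounds the step, the residual and the gap by the expected decrease.

**Lemma 2.** *Let $D=F(x)-\mathbb E[F(x^+)]$. For all $z\in\mathcal X$ and $t\ge N$,*

$$
\mathbb E\|x^+-x\|_B^2\le2D,\tag{7}
$$

$$
\|h(x)\|_B^2\le2KD,\tag{8}
$$

$$
F(x)-F(z)\le tD+\frac K{2t}\|x-z\|_B^2.\tag{9}
$$

*Proof.* Lemma 1 and the separability of the nonsmooth term give

$$
-D\le\sum_i\pi_i\Big(\ell_i(h_i^\beta)+\frac{\beta L_i}2\|h_i^\beta\|_{(i)}^2\Big).\tag{10}
$$

By (3), the right side is at most $-\frac\beta2\mathbb E\|x^+-x\|_B^2$, which proves (7).

Now let $x+d\in\mathcal X$. Since $t\pi_i\ge1$, the step $d_i/(t\pi_i)$ is feasible for block $i$, and convexity gives $\ell_i(d_i/(t\pi_i))\le\ell_i(d_i)/(t\pi_i)$. Substituting this step for the minimizer $h_i^\beta$ in (10), and using (5), yields

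$$
-tD\le\ell(d)+\frac K{2t}\|d\|_B^2 .
$$

For (8), take $t=K$ and $d=h(x)$, so that $\ell(d)\le-\|d\|_B^2$ by (3). For (9), take $d=z-x$, so that $\ell(d)\le F(z)-F(x)$ by the convexity of $f$. ∎

### 3.2 Convergence results

Let $\{x^k\}$ be generated from a given $x^0\in\mathcal X$. Write $\mathbb E_k$ for the expectation conditioned on everything preceding the draws of iteration $k$, and set

$$
\Delta_k=F(x^k)-F^*,\qquad D_k=\Delta_k-\mathbb E_k[\Delta_{k+1}].
$$

Each $x^k$ takes finitely many values, so all expectations are finite. By (7), $D_k\ge0$. Hence $\{\Delta_k\}$ is a nonnegative supermartingale and $\sum_k\mathbb E[D_k]\le\Delta_0$.

We begin with global convergence, which includes the almost sure form of [1, Theorem 1].

**Theorem 1.** *Under Assumption 1, $h(x^k)\to0$ almost surely, and $F(x^k)\to F^*$ in mean and almost surely.*

*Proof.* By (8), $\mathbb E\sum_k\|h(x^k)\|_B^2\le2K\Delta_0$, which gives the first claim.

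Let $e_k=\mathbb E[\Delta_k]$, which decreases to some $e\ge0$. Fix $z\in\mathcal X^*$ and $j\in\mathbb N$, and let $k\ge\max\{j,N\}$. The Cauchy–Schwarz inequality and (7) give $\mathbb E\|x^k-x^j\|_B^2\le2k(e_j-e)$. Then (9) with $t=k$ yields

$$
e\le k\,\mathbb E[D_k]+\frac Kk\,\mathbb E\|x^j-z\|_B^2+2K(e_j-e).
$$

Summability implies $\liminf_k k\,\mathbb E[D_k]=0$, so $e\le2K(e_j-e)$. Letting $j\to\infty$ gives $e=0$. By Doob's theorem and Fatou's lemma, $\Delta_k\to0$ almost surely. ∎

We can now prove the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Take any $c\ge\kappa(K/N)^2$ and put*

$$
\rho=1-\frac1{m\delta_{DP}(1+c\,\epsilon_2^2)} .
$$

*Let $\Omega_j$ be the event that $x^k$ satisfies (4) for all $k\ge j$.*

*(a) $\mathbb P(\Omega_j)\to1$, and $\mathbb E[\Delta_k\mathbf 1_{\Omega_j}]\le\rho^{k-j}\Delta_0$ for all $j$ and $k$. In particular, (1) holds for every $k_1$ with $\mathbb P(\Omega_{k_1})=1$.*

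*(b) For almost every run there is $k_1\in\mathbb N$ such that*

$$
F(x^k)-F^*\le\rho^{k-k_1}\big(F(x^0)-F^*\big)\quad\text{for all }k.
$$

*(c) If $F(x^k)\le\varrho$ almost surely for all $k$, then (1) holds with $k_1=0$, once $\epsilon_2$ is enlarged, if necessary, so that $N(1+c\epsilon_2^2)\ge2K(\varrho-F^*)/(\lambda_{\min}\epsilon_1^2)$.*

*Proof.* Suppose that $x^k$ satisfies (4), and let $z$ be its projection onto $\mathcal X^*$. By (8),

$$
\|x^k-z\|_B^2\le\kappa\epsilon_2^2\|h(x^k)\|_B^2\le2K\kappa\epsilon_2^2D_k .
$$

Inserting this in (9) gives

$$
\Delta_k\le\Big(t+\frac{\kappa K^2\epsilon_2^2}t\Big)D_k\qquad\text{for all }t\ge N.\tag{11}
$$

The choice $t=N$ yields $\Delta_k\le N(1+c\epsilon_2^2)D_k$, that is,

$$
\mathbb E_k[\Delta_{k+1}]\le\rho\,\Delta_k .\tag{12}
$$

Consequently, for each $j$, the variables

$$
Y_k^j=\rho^{\,j-k}\,\Delta_k\,\mathbf 1\{x^s\text{ satisfies (4) for all }j\le s<k\},\qquad k\ge j,
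$$

form a nonnegative supermartingale. Indeed, the indicator in $Y^j_{k+1}$ is known before the draws of iteration $k$, it is at most the indicator in $Y^j_k$, and (12) holds when it equals one.

(a) By Theorem 1, almost every run eventually has $F(x^k)\le\varrho$ and $\|h(x^k)\|\le\epsilon_1$. Thus the increasing events $\Omega_j$ have a union of probability one. For $k\ge j$,

$$
\rho^{\,j-k}\,\mathbb E[\Delta_k\mathbf 1_{\Omega_j}]\le\mathbb E[Y^j_k]\le\mathbb E[\Delta_j]\le\Delta_0 .
$$

For $k<j$, the claim follows from $\mathbb E[\Delta_k]\le\Delta_0$.

(b) Almost surely some $\Omega_j$ occurs and, by Doob's theorem, each sequence $\{Y^j_k\}_k$ is bounded. On such a run, $C=\sup_k\rho^{-k}\Delta_k$ is finite. If $\Delta_0>0$, choose $k_1$ with $\rho^{-k_1}\Delta_0\ge C$. If $\Delta_0=0$, all the $\Delta_k$ vanish almost surely.

(c) If $\|h(x^k)\|\le\epsilon_1$, then (4) holds, and so does (12). Otherwise, (8) gives

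$$
D_k\ge\frac{\lambda_{\min}\epsilon_1^2}{2K}\ge(1-\rho)(\varrho-F^*)\ge(1-\rho)\Delta_k,
$$

which is again (12). Take expectations and iterate. ∎

If (4) holds on all of $\mathcal X$, part (a) gives (1) with $k_1=0$. Part (c) applies, for instance, to the serial method with $\varrho=F(x^0)$.

**The printed constant.** The value used in [1] is $c=\overline\beta+L_f$, where

$$
\overline\beta=\frac{2(\tau-1)\omega(\delta+1)}m\,\lambda_{\max}L_{\max},\qquad L_{\max}=\max_iL_i .
$$

Multiplying $F$ and the $L_i$ by a small positive number leaves the iterates, $h$ and $\epsilon_2$ unchanged, but makes this $c$ arbitrarily small. For $m=\delta=\tau=1$, (1) would then give the gradient method an arbitrarily fast linear rate. Some normalization is therefore necessary. A sufficient one is

$$
\lambda_{\min}\ge1\qquad\text{and}\qquad\overline\beta+L_f\ge b\,\lambda_{\max}.\tag{13}
$$

The second condition is weaker than $\overline\beta\ge b\lambda_{\max}$, which expresses the role of $\overline\beta$ in [1, Lemma 3] as a bound on the curvature of the models. Since $b-1\le(\tau-1)\omega(\delta+1)/m$, it also follows from the printed formula whenever $L_{\max}\ge1$ and $L_f\ge\lambda_{\max}$. In particular, for $B_i=I$ and the smallest valid $L_i$, all of (13) holds once $F$ is scaled so that $\min_iL_i\ge1$.

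Now $N^2b-K^2=(b-1)\big((N-1)^2-b\big)$. Hence, under (13) and with at most $(m\delta-1)^2$ threads,

$$
\overline\beta+L_f\ge b\kappa\ge\kappa(K/N)^2,
$$

and Theorem 2 holds with exactly the printed factor. The value $c=\kappa(K/N)^2$ needs neither restriction.

## 4 Two Lasso instances

Both instances have scalar blocks, $B_i=L_i=1$ and no bounds. No block is ever classified as active, so $\mathcal J=\emptyset$ and the draws are uniform for every $\delta$. We write $T_a(y)=\operatorname{sign}(y)\max\{|y|-a,0\}$.

### 4.1 A scenario with repeated blocks

The analysis in [1] sums the steps over a multiset, so a block drawn twice moves twice. Its formula (30) for the expected value of the nonsmooth term is not valid for that update, and convergence can fail altogether.

Take $m=1$, $\tau=2$, $F(x)=\frac12x^2+|x|$ and $x^0=1$. Then $\beta=2$, and $h^\beta(x)=T_{1/2}(x/2)-x=-x$ for $|x|\le1$. Adding this step twice gives $x^k=(-1)^k$. This is why Section 3 updates each selected block once.

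### 4.2 A scenario with rare overshooting

The next instance refutes (1) under both conventions for repeated blocks.

**Proposition 1.** *Let $m=n=45$, $\tau=4$, $\omega=5$, $x^0=(2,2,2,2,0,\dots,0)$ and*

$$
F(x)=\frac12(x_1+\dots+x_5)^2+\frac12\sum_{i>5}x_i^2+\|x\|_1 .
$$

*Then $\nabla f$ is globally Lipschitz, Assumption 1 holds, and Assumption 2 holds for every $\varrho$ with $\epsilon_2=1$. Nevertheless,*

$$
\mathbb E[F(x^k)]-F^*\ge(2k)^{-18}\qquad\text{for all }k\ge1.
$$

*Proof.* We have $L_f=5$, $\mathcal X^*=\{0\}$ and $F^*=0$. The residual $h_i(x)=T_1(x_i-\nabla_if(x))-x_i$ is continuous. It vanishes in all coordinates only at the minimizer, and $h(x)=-x$ on an open neighborhood $V$ of $0$. On the compact set $\{F\le\varrho\}\setminus V$, the norm $\|h\|$ is bounded below by a positive number. Any smaller $\epsilon_1$ gives Assumption 2.

Here $\beta=4/3$. With $s=x_1+\dots+x_5$,

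$$
x_i+h_i^\beta(x)=T_{3/4}\big(x_i-\tfrac34s\big)\qquad\text{for }i\le5.\tag{14}
$$

Put $w^k=x_1^k-x_5^k$, so that $F(x^k)\ge|w^k|$. We show that $w^k$ can grow geometrically, while its drift is bounded.

Let $A_j$ be the event that each of the first $j$ iterations draws the four blocks $1,2,3,4$. Then $\mathbb P(A_j)=(24/45^4)^j\ge2^{-18j}$. By (14), on $A_j$ we have $x^j=(a_j,a_j,a_j,a_j,0,\dots,0)$, where $a_0=2$ and $a_{j+1}=T_{3/4}(-2a_j)$. Thus $w^j=a_j$ on $A_j$, with

$$
|a_j|=\tfrac34+\tfrac54\,2^j\ge2^j .
$$

At every point, (14) shows that $h_1^\beta$ and $h_5^\beta$ both lie within $3/4$ of $-\frac34s$. Under either convention, coordinates $1$ and $5$ receive the same expected number of updates per iteration, which is at most $4/45$. Hence

$$
\big|\mathbb E_k[w^{k+1}-w^k]\big|\le\tfrac4{45}\cdot\tfrac32<1 .
$$

Given $k\ge1$, choose $j$ with $k<2^j\le2k$. Then $j\le k$, and

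$$
\mathbb E[F(x^k)]\ge\mathbb P(A_j)\,\big|\mathbb E[w^k\mid A_j]\big|\ge2^{-18j}(2^j-k)\ge(2k)^{-18}.\qquad∎
$$

By Theorem 2(b), almost every run on this instance converges linearly. The expected gap does not, so the indicator in Theorem 2(a) and the level set hypothesis in Theorem 2(c) cannot be dropped.

## 5 Final remarks

The sampling enters the proof only through the independence of the draws and the inequalities $P(i)\ge1/N$ and $P(S)\le\theta\le1$. The results therefore extend unchanged to identification strategies with more than two priority classes.

The choice $t=N$ in (11) was made to match the form of (1). When $K\sqrt\kappa\,\epsilon_2\ge N$, the choice $t=K\sqrt\kappa\,\epsilon_2$ proves parts (a) and (b) of Theorem 2 with $\rho=1-1/(2K\sqrt\kappa\,\epsilon_2)$. The denominator is then linear in $\epsilon_2$ rather than quadratic.
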